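# How much data does a piecewise structure require? Optimal generalization bounds for algorithm configuration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuning an algorithm on sample instances is safe only if the sample is large enough. Balcan et al. bounded the required size whenever performance is a piecewise-structured function of the parameters. Their bound uses three worst-case numbers: a pseudo-dimension for the pieces, a VC-dimension for the boundaries, and the number of boundaries. We prove a theorem that needs none of these numbers to be bounded. The generalization error is controlled by the Rademacher complexity of the pieces plus the complexity of the randomly colored partitions. This bound is optimal up to a universal constant for every piece class containing the constants 0 and 1, every distribution over partitions, and every sample size. We also prove a bound on the pseudo-dimension and the fat-shattering dimension that is optimal for each such piece class and each boundary class. We apply these results to instances of unbounded size, to Lipschitz pieces, and to smoothed boundaries of arbitrary shape.

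## 1 Introduction

Sequence aligners, clustering routines, integer programming solvers, and auctions all come with parameters. A common way to set them is to choose whatever works best on a training set. Gupta and Roughgarden [2017] modeled this practice as a learning problem, in which training and future instances are independent draws from one unknown distribution. The central quantity is the *generalization error*: the largest gap, over all parameter settings, between average training performance and expected performance.

Balcan, DeBlasio, Dick, Kingsford, Sandholm, and Vitercik [2019] gave a general way to bound this error. They assume that on each instance, $k$ boundary functions from a class $\mathcal G$ cut the parameter space into regions. On each region, performance agrees with a piece function from a class $\mathcal F$. Let $a=\mathrm{Pdim}(\mathcal F^*)$ and $d=\mathrm{VCdim}(\mathcal G^*)$, where the star denotes the dual class. Their main theorem states that the class $\mathcal U$ of performance functions satisfies

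$$\mathrm{Pdim}(\mathcal U)\le 4(a+d)\ln\big(4ek(a+d)\big).$$

The 2021 version of their paper gives $O((a+d)\ln(a+d)+d\ln k)$ and shows that this is tight up to logarithms in the worst case. Using the sharp form of Sauer's lemma in the same proof gives

$$\mathrm{Pdim}(\mathcal U)=O(a+d\ln 2k).\tag{1}$$

We treat (1) as the baseline and do not count it as a contribution.

Every bound in terms of $a$, $d$, and $k$ has the same weaknesses. It is vacuous for Lipschitz pieces, where $a=\infty$, and for irregular boundaries, where $d=\infty$. It also charges every instance for the most complicated one, however rare that instance is. We therefore ask:

> *Given the pieces and the partitions that an algorithm produces, how large can the generalization error be?*

We answer this question up to a universal constant.

**Earlier bounds.** Much of the later research sharpens worst-case pseudo-dimension bounds for special structure, such as arithmetic algorithms [Bartlett et al., 2022], Pfaffian functions [Balcan et al., 2024], and semi-algebraic objectives [Le et al., 2026, Nguyen and Nguyen, 2026]. Distribution-dependent bounds are known under dispersion [Balcan et al., 2018] and for dual functions with simple uniform approximations [Balcan et al., 2020]. For one real parameter and constant pieces, Sharma and Suggala [2025] and Sharma [2026, Proposition E.15] bound the error through the logarithm of the expected number of pieces. Lauer [2017] separates partitions from pieces in a different model, where functions are piecewise in the input. To our knowledge, no earlier bound is optimal for every piece class and every distribution over partitions.

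**Earlier techniques.** Our chaining argument follows the chain rule of Maurer [2014] for Gaussian processes. We combine it with the theorem of Bednorz and Latała [2014], as Chu and Raginsky [2023] did to obtain a chain rule for Bernoulli processes. Their rule leaves an increment functional on an auxiliary set, which must be estimated separately in each application. We control it for all piecewise classes by rounding the auxiliary set so that each instance uses at most one piece. For constant pieces, our upper bound reduces to a case of the vector-contraction inequality of Maurer [2016].

### 1.1 A theory based on partition complexity

Take $N$ random instances. Color each region of each instance $+1$ or $-1$ by an independent fair coin, and score each parameter setting by the average color of the $N$ regions containing it. The *partition complexity* $\Gamma_N$ is the expected best score. It does not depend on the pieces.

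Let $R_N(\mathcal F^*)$ be the worst-case Rademacher complexity of the dual piece class. It does not depend on the partitions. Our main theorem says that these two quantities simply add.

**Theorem 1.1.** *Suppose that performance lies in $[0,1]$, and that on each instance it agrees with a member of $\mathcal F$ on each region of a finite partition. With probability at least $1-\delta$ over $N$ training instances, the generalization error is at most*

$$3R_N(\mathcal F^*)+C\,\Gamma_N+\sqrt{\frac{\ln(2/\delta)}{2N}},$$

*where $C$ is a universal constant. Moreover, for every $\mathcal F$ containing the constants $0$ and $1$, every distribution over partitions, and every $N$, the largest possible expected generalization error is*

$$\Theta\big(R_N(\mathcal F^*)+\Gamma_N+N^{-1/2}\big).$$

Consequently, no bound on the expected error that uses only the piece class and the partitions can beat ours by more than a constant factor. This is so whatever algebraic or combinatorial property of the partitions it exploits.

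We also settle the distribution-free problem for each triple $(\mathcal F,\mathcal G,k)$. We define a combinatorial quantity $V=V_k(\mathcal G)\le 2d\log_2(3k)$ and prove that at every scale $\gamma\ge0$,

$$\mathrm{fat}_\gamma(\mathcal U)\le 7\,\mathrm{fat}_\gamma(\mathcal F^*)+11V.$$

The case $\gamma=0$ bounds the pseudo-dimension. It implies (1), and it can be as small as the square root of (1). The worst-case expected error is $\Theta\big(R_N(\mathcal F^*)+\min\{1,\sqrt{V/N}\}\big)$. For the usual piece classes, no tuning procedure achieves a better rate.

### 1.2 Applications

Section 4 treats three settings in which (1) is infinite.

- **Unbounded instances.** When the number of boundaries $k$ is random, we find the optimal rate for every law of $k$. Roughly, the sample complexity depends on $\mathbb E\log k$, where earlier bounds have $\log\max k$ or $\log\mathbb Ek$.
- **Lipschitz pieces.** We obtain the rate $N^{-1/2}$ under every distribution, with no dispersion assumption.
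- **Smoothed boundaries.** If a small ball of parameters is unlikely to be cut, the number and shape of the boundaries do not matter.

### 1.3 Procedure for applying the main theorem

1. Identify the regions of an instance. Typically they are the sets of parameters on which the algorithm's output is fixed.
2. Bound $R_N(\mathcal F^*)$ by any method, ignoring the regions. For constant pieces it is zero.
3. Bound $\Gamma_N$ by any method, ignoring the pieces.
4. Insert both bounds into Theorem 1.1.

Step 3 can also be done by experiment. By McDiarmid's inequality, the best score in one random coloring of one sample is within $\sqrt{2\ln(2/\delta)/N}$ of $\Gamma_N$ with probability at least $1-\delta$. When the regions are determined by the algorithm's outputs, this experiment needs no ground-truth solutions.

## 2 Notation, problem statement, and tools

### 2.1 Notation

Let $\mathcal P$ be a set of parameters and $\Pi$ a set of instances. The utility of $\rho\in\mathcal P$ on $x\in\Pi$ is $u_\rho(x)=u_x(\rho)\in[0,1]$, and $\mathcal U=\{u_\rho:\rho\in\mathcal P\}$. For a class $\mathcal F$ of functions on $\mathcal P$, the *dual class* $\mathcal F^*$ consists of the maps $f\mapsto f(\rho)$ for $\rho\in\mathcal P$.

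The symbols $\sigma_i$ and $\xi_{ij}$ denote independent uniform signs. The letter $C$ and the symbols $O$ and $\Theta$ involve only universal constants. As usual, we assume that the suprema below are measurable.

**Definition 2.1.** A *partition* is a map $\pi:\mathcal P\to\mathbb N$ with finite range, and its level sets are its *regions*. An *$\mathcal F$-decomposition* of $\mathcal U$ assigns to each instance $x$ a partition $\pi_x$ and pieces $f_{x,j}\in\mathcal F$ for $j\in\mathbb N$, such that

$$u_x(\rho)=f_{x,\pi_x(\rho)}(\rho)\qquad\text{for all }\rho\in\mathcal P.$$

Let $\mathcal G\subseteq\{0,1\}^{\mathcal P}$. Suppose that for each $x$, the regions of $\pi_x$ are the level sets of $(g^{(1)},\dots,g^{(k)})$ for some $g^{(1)},\dots,g^{(k)}\in\mathcal G$. We then call $\mathcal U$ *$(\mathcal F,\mathcal G,k)$-decomposable*. This special case is the hypothesis of Balcan et al. [2019].

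We assume that pieces take values in $[0,1]$. This loses nothing, since clipping them to $[0,1]$ preserves the decomposition and increases none of the complexity measures below.

### 2.2 Problem statement

For a distribution $\mathcal D$ over $\Pi$ and a sample $S=(x_1,\dots,x_N)\sim\mathcal D^N$, let

$$\Delta_S(\rho)=\frac1N\sum_{i=1}^Nu_\rho(x_i)-\mathbb E_{x\sim\mathcal D}\,u_\rho(x),\qquad \mathrm{Err}_N=\mathbb E\sup_\rho|\Delta_S(\rho)|.$$

Our goal is to bound the generalization error $\sup_\rho|\Delta_S(\rho)|$. A parameter that maximizes training utility is suboptimal by at most twice this quantity.

**Definition 2.2.** The *partition complexity* of a sample $S$ is

$$\Gamma_S=\frac1N\,\mathbb E_\xi\sup_\rho\sum_{i=1}^N\xi_{i,\pi_{x_i}(\rho)}.$$

We write $\Gamma_N=\mathbb E_S\Gamma_S$. It depends only on the law of $\pi_x$.

### 2.3 Learning theory tools

**Dimensions.** For $\gamma\ge0$, a class $\mathcal H$ *$\gamma$-shatters* points $y_1,\dots,y_n$ if there are targets $z_1,\dots,z_n$ with the following property. For each $s\in\{\pm1\}^n$, some $h\in\mathcal H$ has $h(y_i)>z_i+\gamma$ when $s_i=1$ and $h(y_i)\le z_i-\gamma$ when $s_i=-1$. Such points are necessarily distinct. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal H)$, and $\mathrm{Pdim}=\mathrm{fat}_0$.

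By the lemma of Sauer [1972], a binary class of VC-dimension at most $a$ has at most $\Phi_a(n)=\sum_{j\le a}\binom nj$ patterns on $n$ points. We have $\Phi_a(n)\le\lambda^{-a}(1+\lambda)^n$ for $0<\lambda\le1$, and $\Phi_a(n)\le(en/a)^a$ for $n\ge a\ge1$.

**Rademacher complexity.** Define

$$R_S(\mathcal U)=\frac1N\mathbb E_\sigma\sup_\rho\sum_{i=1}^N\sigma_iu_\rho(x_i),\qquad R_N(\mathcal F^*)=\sup_{f_1,\dots,f_N\in\mathcal F}\frac1N\mathbb E_\sigma\sup_\rho\sum_{i=1}^N\sigma_if_i(\rho),$$

where the $f_i$ may repeat. Dudley's entropy integral gives $R_N(\mathcal F^*)\le C\sqrt{\mathrm{Pdim}(\mathcal F^*)/N}$. By symmetrization, both $\mathbb E\sup_\rho\Delta_S(\rho)$ and $\mathbb E\sup_\rho(-\Delta_S(\rho))$ are at most $2\,\mathbb ER_S(\mathcal U)$. See van der Vaart and Wellner [1996] for both facts.

The inequality of McDiarmid [1989] concerns a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Such a function exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_ic_i^2)$. Hence, with probability at least $1-\delta$,

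$$\sup_\rho|\Delta_S(\rho)|\le2\,\mathbb ER_S(\mathcal U)+\sqrt{\frac{\ln(2/\delta)}{2N}}.\tag{2}$$

Also, $\sup|\Delta_S|\le\sup\Delta_S+\sup(-\Delta_S)+|\Delta_S(\rho_0)|$ for any fixed $\rho_0$, so

$$\mathrm{Err}_N\le4\,\mathbb ER_S(\mathcal U)+N^{-1/2}.\tag{3}$$

**Sums of signs.** Khintchine's inequality gives $\mathbb E|\sigma_1+\dots+\sigma_m|\ge\sqrt{m/2}$ [Szarek, 1976].

Let $W$ be an integrable random vector whose law is invariant under sign changes of individual coordinates. Then $W$ has the law of $(\sigma_i|W_i|)_i$, with $\sigma$ independent of $W$. Jensen's inequality, conditionally on $\sigma$, gives

$$\mathbb E\sup_\rho\sum_iW_if_i(\rho)\ \ge\ \mathbb E\sup_\rho\sum_i\sigma_i\,(\mathbb E|W_i|)\,f_i(\rho).\tag{4}$$

We use one deep result. It is Theorem 1.1 of Bednorz and Latała [2014], combined with the majorizing measure theorem [Talagrand, 2014].

**Theorem 2.3.** *There is a universal constant $L$ with the following property. Let $T\subset\mathbb R^M$ be finite and let $B=\mathbb E\max_{t\in T}\sum_i\sigma_it_i$. Then there are a finite set $Y\subset\mathbb R^M$ and nonempty subsets $Y_0,Y_1,\ldots\subseteq Y$, with $|Y_0|=1$, $|Y_n|\le2^{2^n}$, and $Y_n=Y$ for large $n$, such that:*

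1. *every $t\in T$ is within $\ell_1$-distance $LB$ of a point of $Y$;*
2. *every $y\in Y$ satisfies $\sum_{n\ge0}2^{n/2}\min_{y'\in Y_n}\|y-y'\|_2\le LB$.*

## 3 General theorem

Our main inequality holds for each sample separately.

**Theorem 3.1 (Main theorem).** *Suppose $\mathcal U$ has an $\mathcal F$-decomposition. For every sample $S$ of size $N$ and every $\eta\in(0,1]$,*

$$R_S(\mathcal U)\le(1+\eta)\,R_N(\mathcal F^*)+\frac C\eta\,\Gamma_S.$$

Taking $\eta=1/2$ and applying (2) proves the first part of Theorem 1.1. Note that when $\Gamma_S=o(R_N(\mathcal F^*))$, the partitions do not even affect the leading constant.

The proof needs a lemma on weighted sums of pieces. For $z\in\mathbb R^n$, let

$$r(z)=\sup_{f_1,\dots,f_n\in\mathcal F}\mathbb E\sup_\rho\sum_{i=1}^n\sigma_iz_if_i(\rho),\qquad r_n=r(1,\dots,1)=nR_n(\mathcal F^*).$$

**Lemma 3.2.**

*(a) If $|z_i|\le|z_i'|$ for all $i$, then $r(z)\le r(z')$. Also, $r_n\le r_{n+1}$ and $r_{2n}\le2r_n$.*

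*(b) For positive integers $m_1,\dots,m_n$, we have $r(\sqrt{m_1},\dots,\sqrt{m_n})\le\sqrt2\,r_{m_1+\dots+m_n}$.*

*(c) For $z\in\mathbb R^N$, we have $r(z)\le3\|z\|_2\,r_N/\sqrt N$.*

*Proof.* (a) For fixed pieces, the expectation defining $r(z)$ is convex and even in each $z_i$. It is therefore nondecreasing in $|z_i|$. Setting a coordinate to zero gives $r_n\le r_{n+1}$, and splitting the sum in half gives $r_{2n}\le2r_n$.

(b) Repeat each $f_i$ exactly $m_i$ times, and let $W_i$ be the sum of the signs attached to its copies. Apply (4), Khintchine's inequality, and (a).

(c) By homogeneity, assume $\|z\|_2=1$. Put $m_i=\lfloor Nz_i^2\rfloor+1$, so that $\sqrt{m_i}\ge\sqrt N|z_i|$ and $\sum_im_i\le2N$. Parts (a) and (b) give $\sqrt N\,r(z)\le\sqrt2\,r_{2N}\le2\sqrt2\,r_N$. □

*Proof of Theorem 3.1.* The proof has three steps.

1. We encode the regions containing a parameter as a matrix, and use Claim 3.3 to attach pieces to arbitrary matrices.
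2. In Claim 3.4, we bound the effect of replacing one matrix by another.
3. We chain along the sets of Theorem 2.3, starting at a level determined by $R_N(\mathcal F^*)$.

**Step 1.** Write $\pi_i=\pi_{x_i}$ and $f_{ij}=f_{x_i,j}$. Choose $K\ge2$ so that every $\pi_i$ takes values in $[K]$. Let $t(\rho)\in\mathbb R^{N\times K}$ be the matrix whose $i$th row is the unit vector $e_{\pi_i(\rho)}$. Norms of matrices are entrywise. The set $T=\{t(\rho):\rho\in\mathcal P\}$ is finite, and

$$B:=\mathbb E\max_{t\in T}\sum_{i,j}\xi_{ij}t_{ij}=N\Gamma_S.$$

Define the rounding map $\psi:\mathbb R^K\to[0,1]^K$ by

$$\psi(v)_j=\min\Big\{1,\ \max\big\{0,\ v_j-\max_{l\ne j}v_l\big\}\Big\}.$$

**Claim 3.3.** *We have $\psi(e_j)=e_j$. Each $\psi(v)$ has at most one nonzero coordinate, and $\|\psi(v)-\psi(v')\|_1\le2\|v-v'\|_\infty$.*

*Proof of Claim 3.3.* The first statement is immediate. The second holds because $\psi(v)_j>0$ only if $v_j$ is the unique largest coordinate of $v$.

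Each coordinate of $\psi$ is 2-Lipschitz with respect to $\|\cdot\|_\infty$. This proves the third statement unless $\psi(v)_j>0$ and $\psi(v')_l>0$ for some $j\ne l$. In that case,

$$\|\psi(v)-\psi(v')\|_1\le(v_j-v_l)+(v'_l-v'_j)\le2\|v-v'\|_\infty.\qquad□$$

For a matrix $y$ with rows $y_1,\dots,y_N$, define

$$h_i(y,\rho)=\sum_{j=1}^K\psi(y_i)_j\,f_{ij}(\rho),\qquad X(y)=\sup_\rho\sum_{i=1}^N\sigma_ih_i(y,\rho).$$

By Claim 3.3, $u_\rho(x_i)=h_i(t(\rho),\rho)$ and

$$|h_i(y,\rho)-h_i(y',\rho)|\le2\|y_i-y_i'\|_\infty.\tag{5}$$

In particular, $|X(y)-X(y')|\le2\|y-y'\|_1$. Apply Theorem 2.3 to $T$. Its first conclusion gives

$$NR_S(\mathcal U)\le\mathbb E\max_{t\in T}X(t)\le\mathbb E\max_{y\in Y}X(y)+2LB.\tag{6}$$

**Step 2.** Let $\alpha=r_N/\sqrt N$.

**Claim 3.4.** *For all matrices $y,y'$ and all $s>0$, we have $\mathbb EX(y)\le r_N$ and*

$$\Pr\big[X(y)>r_N+s\sqrt N\big]\le e^{-s^2/2},$$

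$$\Pr\big[X(y)-X(y')>(12\alpha+s)\|y-y'\|_2\big]\le e^{-s^2/8}.$$

*Proof of Claim 3.4.* Each $h_i(y,\cdot)$ is a single piece multiplied by a number in $[0,1]$. So $\mathbb EX(y)\le r_N$ by Lemma 3.2(a). Changing one sign changes $X(y)$ by at most 2, and McDiarmid's inequality gives the first tail bound.

For the second, assume $y\neq y'$ and note that

$$X(y)-X(y')\le Q:=\sup_\rho\sum_i\sigma_i\big(h_i(y,\rho)-h_i(y',\rho)\big).$$

By Claim 3.3, we can write $h_i(y,\cdot)-h_i(y',\cdot)=z_if_i+z_i'f_i'$ with $f_i,f_i'\in\mathcal F$ and $|z_i|,|z_i'|\le2\|y_i-y_i'\|_2$. Lemma 3.2(c) now gives

$$\mathbb EQ\le r(z)+r(z')\le12\alpha\|y-y'\|_2.$$

By (5), changing $\sigma_i$ changes $Q$ by at most $4\|y_i-y_i'\|_2$. McDiarmid's inequality, applied to $Q$, proves the claim. □

**Step 3.** Let $m\ge0$ be the smallest integer with $6\cdot2^{(m+1)/2}>\eta\alpha$. Then

$$\alpha2^{-m/2}\le9/\eta,\qquad\text{and}\qquad6\cdot2^{m/2}\le\eta\alpha\ \text{ if }m\ge1.\tag{7}$$

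Let the random variable $Z$ be the smallest nonnegative number such that

- $X(y)\le r_N+Z2^{m/2}\sqrt N$ for all $y\in Y_m$, and
- $X(y)-X(y')\le(12\alpha+Z2^{n/2})\|y-y'\|_2$ for all $n>m$, $y\in Y_n$, and $y'\in Y_{n-1}$.

By Claim 3.4 and a union bound, for $s\ge5$,

$$\Pr[Z>s]\le\sum_{n\ge0}2^{2^{n+1}}e^{-2^ns^2/8}\le\sum_{n\ge0}e^{-2^ns^2/16}\le2e^{-s^2/16}.$$

Integrating this tail gives $\mathbb EZ\le6$.

We first bound the start of the chain:

$$\mathbb E\max_{y\in Y_m}X(y)\le(1+\eta)r_N.\tag{8}$$

If $m=0$, this holds because $Y_0$ is a single point. If $m\ge1$, the left side is at most $r_N+6\cdot2^{m/2}\sqrt N$, which is at most $(1+\eta)r_N$ by (7).

Now fix $y\in Y$ and let $y^{(n)}$ be a point of $Y_n$ nearest to $y$. By the triangle inequality and the second conclusion of Theorem 2.3,

$$\sum_{n\ge1}2^{n/2}\|y^{(n)}-y^{(n-1)}\|_2\le(1+\sqrt2)LB\le3LB.$$

Since $y^{(n)}=y$ for large $n$, telescoping gives

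$$X(y)\le X(y^{(m)})+3LB\big(12\alpha2^{-m/2}+Z\big).$$

Take the maximum over $y\in Y$, and then the expectation. By (6), (7), and (8),

$$NR_S(\mathcal U)\le(1+\eta)r_N+LB\Big(\frac{324}\eta+18+2\Big)\le(1+\eta)r_N+\frac{344L}\eta\,N\Gamma_S.\qquad□$$

### 3.1 Optimality for every distribution over partitions

The next theorem completes the proof of Theorem 1.1.

**Theorem 3.5.** *Let $\mathcal F$ contain the constants $0$ and $1$, and let $\mu$ be any distribution over partitions of $\mathcal P$. Let $\mathrm{Err}_N^*$ be the supremum of $\mathrm{Err}_N$ over all utility classes with an $\mathcal F$-decomposition and all distributions under which $\pi_x$ has law $\mu$. Then*

$$\frac1{11}\Big(R_N(\mathcal F^*)+\Gamma_N+N^{-1/2}\Big)\le\mathrm{Err}^*_N\le C\Big(R_N(\mathcal F^*)+\Gamma_N+N^{-1/2}\Big).$$

*Proof.* The upper bound follows from Theorem 3.1 and (3). The lower bound uses two constructions.

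*Random colors.* An instance consists of a partition $\pi\sim\mu$ and independent uniform signs $(\xi_j)_{j\in\mathbb N}$. Its utility is $(1+\xi_{\pi(\rho)})/2$, so its pieces are the constants 0 and 1. Every parameter has expected utility $1/2$. Hence

$$\mathrm{Err}_N\ge\mathbb E\sup_\rho\Delta_S(\rho)=\Gamma_N/2.$$

Khintchine's inequality at any one parameter also gives $\mathrm{Err}_N\ge1/(3\sqrt N)$.

*Random pieces.* Fix $f_1,\dots,f_N\in\mathcal F$. An instance consists of a partition $\pi\sim\mu$, a uniform index $i\in[N]$, and a uniform sign $s$, all independent. On every region, its piece is $f_i$ if $s=1$ and $0$ if $s=-1$.

Let $S'$ be the sample $S$ with all signs reversed, which has the same law as $S$. Let $W_i$ be the sum of the signs of the instances in $S$ that have index $i$. Then

$$N\big(\Delta_S(\rho)-\Delta_{S'}(\rho)\big)=\sum_iW_if_i(\rho).$$

The law of $W$ is invariant under sign changes. Index $i$ occurs exactly once with probability $(1-1/N)^{N-1}\ge1/e$, so the common value of the $\mathbb E|W_i|$ is at least $1/e$. By (4),

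$$2N\,\mathrm{Err}_N\ge\frac1e\,\mathbb E\sup_\rho\sum_i\sigma_if_i(\rho).$$

Taking the supremum over the pieces gives $\mathrm{Err}_N^*\ge R_N(\mathcal F^*)/6$. Adding the three lower bounds with weights 2, 3, and 6 finishes the proof. □

### 3.2 Optimal distribution-free bounds for every piece class and boundary class

We now return to $(\mathcal F,\mathcal G,k)$-decomposable classes, with $k\ge1$ and $d=\mathrm{VCdim}(\mathcal G^*)\ge1$.

**Definition 3.6.** Let $\mathcal G_k$ consist of all functions $\phi(g^{(1)},\dots,g^{(k)})$, where $g^{(1)},\dots,g^{(k)}\in\mathcal G$ and $\phi:\{0,1\}^k\to\{0,1\}$. The *coloring dimension* is $V=V_k(\mathcal G)=\mathrm{VCdim}(\mathcal G_k^*)$.

This is a variant of the multiclass dimensions of Ben-David et al. [1995]. It satisfies

$$d\le V\le2d\log_2(3k).\tag{9}$$

The first inequality holds because $\mathcal G\subseteq\mathcal G_k$. The second is a count in the style of Blumer et al. [1989]. If $n=sd\ge d$ members of $\mathcal G_k$ are shattered, then their $nk$ boundary functions show at least $2^n$ patterns. Sauer's lemma gives $2^s\le eks\le3k\,2^{s/2}$, so $s\le2\log_2(3k)$.

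The upper bound in (9) can be far from the truth. Consider $p$ binary switches and one real parameter, and let $\mathcal G$ consist of the switches and all thresholds on the real parameter. Then $d=p+1$. Any $n$ members of $\mathcal G_k$ show at most $2^p(nk+1)$ patterns, so $V=O(p+\log k)$. For $k=2^p$, this is $O(p)$, whereas $d\log_2k\ge p^2$.

The next theorem replaces the main theorem of Balcan et al. in its original, combinatorial form. Its proof is elementary. Instead of counting all joint regions of a sample, it finds one joint region that is close to many of the shattering parameters.

**Theorem 3.7.** *If $\mathcal U$ is $(\mathcal F,\mathcal G,k)$-decomposable, then for every $\gamma\ge0$,*

$$\mathrm{fat}_\gamma(\mathcal U)\le7\,\mathrm{fat}_\gamma(\mathcal F^*)+11V.$$

*If $\mathcal F$ contains the constants $0$ and $1$, then some such $\mathcal U$ has $\mathrm{fat}_\gamma(\mathcal U)\ge\max\{\mathrm{fat}_\gamma(\mathcal F^*),V\}$ for all $\gamma<1/2$.*

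*Proof.* Let $b=\mathrm{fat}_\gamma(\mathcal F^*)$, and assume that $b$ and $V$ are finite. Suppose $x_1,\dots,x_N$ are $\gamma$-shattered, and let $\rho_s$ realize the pattern $s\in\{\pm1\}^N$. Define

$$I(s,s')=\{i\in[N]:\pi_{x_i}(\rho_s)=\pi_{x_i}(\rho_{s'})\},\qquad w(s')=\sum_s16^{-(N-|I(s,s')|)}.$$

We bound $w$ from both sides.

*Some $s'$ has $w(s')\ge2^N/\Phi_V(4N)$.* Give each region of each instance a color consisting of four independent uniform bits. This defines $4N$ members of $\mathcal G_k$. For every outcome of the bits, the vector of the $N$ colors at $\rho$ therefore takes at most $\Phi_V(4N)$ values. By the Cauchy–Schwarz inequality, for independent uniform $s$ and $s'$, the parameters $\rho_s$ and $\rho_{s'}$ have equal color vectors with probability at least $1/\Phi_V(4N)$.

For fixed $s$ and $s'$, the probability of this event over the bits is $16^{-(N-|I(s,s')|)}$. So the average of $w(s')$ over $s'$ is at least $2^N/\Phi_V(4N)$.

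*Every $s'$ has $w(s')\le(9/8)^N\Phi_b(N)$.* Let $f_i$ be the piece that $x_i$ uses at $\rho_{s'}$. For $I\subseteq[N]$, let $A_I=\{s:I(s,s')=I\}$. If $s\in A_I$ and $i\in I$, then $u_{\rho_s}(x_i)=f_i(\rho_s)$. So if $A_I$ shows all sign patterns on a set $J\subseteq I$, then $\mathcal F^*$ $\gamma$-shatters $(f_i)_{i\in J}$, and hence $|J|\le b$.

By Sauer's lemma, $A_I$ shows at most $\Phi_b(N)$ patterns on $I$. Thus $|A_I|\le\Phi_b(N)2^{N-|I|}$, and

$$w(s')\le\Phi_b(N)\sum_{I\subseteq[N]}8^{-(N-|I|)}=(9/8)^N\Phi_b(N).$$

Combining the two bounds gives

$$(16/9)^N\le\Phi_b(N)\,\Phi_V(4N)\le8^b(9/8)^N\cdot32^V(33/32)^{4N}.$$

Since $\log_2\big[(128/81)(32/33)^4\big]>0.48$, we conclude that $N\le(3b+5V)/0.48\le7b+11V$.

For the lower bound, take the instance set $\mathcal F'=\mathcal F\cup\mathcal G_k$, with $u_\rho(f)=f(\rho)$. This class is $(\mathcal F,\mathcal G,k)$-decomposable. Its restrictions to $\mathcal F$ and to $\mathcal G_k$ are $\mathcal F^*$ and $\mathcal G_k^*$. □

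The coloring dimension also determines the worst-case error. Below, a *tuning procedure* is any possibly randomized map from samples to parameters.

**Theorem 3.8.** *Let $\mathcal F$ contain the constants $0$ and $1$. The supremum of $\mathrm{Err}_N$ over all $(\mathcal F,\mathcal G,k)$-decomposable classes and all distributions is*

$$\Theta\Big(R_N(\mathcal F^*)+\min\big\{1,\sqrt{V/N}\big\}\Big).$$

*Suppose also that $\mathcal F$ is closed under $f\mapsto1-f$. Then for some such class, every tuning procedure has worst-case expected suboptimality of at least this order.*

*Proof. Upper bound.* In Definition 2.2, replace $\xi_{ij}$ by $\sigma_i\xi_{ij}$, which leaves the joint law unchanged. For fixed $\xi$, the function $\rho\mapsto(1+\xi_{i,\pi_{x_i}(\rho)})/2$ belongs to $\mathcal G_k$. Averaging over $\sigma$ first gives

$$\Gamma_S\le2R_N(\mathcal G_k^*)\le C\min\big\{1,\sqrt{V/N}\big\}.\tag{10}$$

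Now apply Theorem 3.1 and (3), noting that $V\ge1$.

*Lower bound on the error.* Use the class with instance set $\mathcal F'=\mathcal F\cup\mathcal G_k$ from the previous proof, and let $r'_n=nR_n((\mathcal F')^*)$. The random-pieces construction of Theorem 3.5, with pieces from $\mathcal F'$, shows that the worst-case error is at least $r'_N/(6N)$.

Clearly $r'_N\ge NR_N(\mathcal F^*)$. For $n\le V$, shattering gives $r'_n\ge n/2$. For $N>V$, put $m=\lfloor N/V\rfloor\ge N/(2V)$. Then Lemma 3.2 gives $r'_N\ge\sqrt{m/2}\,r'_V\ge\sqrt{NV}/4$. So $r'_N/N$ has at least the claimed order.

*Lower bound for tuning.* The class $\mathcal F'$ is now closed under $f\mapsto1-f$. Let $M=8N$, fix $f_1,\dots,f_M\in\mathcal F'$, and draw $\sigma\in\{\pm1\}^M$ uniformly. The distribution $\mathcal D_\sigma$ picks a uniform $i\in[M]$, and outputs $f_i$ if $\sigma_i=1$ and $1-f_i$ otherwise. Up to a term that does not depend on $\rho$, the expected utility of $\rho$ is $\frac1M\sum_i\sigma_if_i(\rho)$.

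Let $\hat\rho$ be the procedure's output, and condition on the sampled indices. At most $N$ indices are sampled, and the signs at the other indices are independent of $\hat\rho$. Hence $\mathbb E\sum_i\sigma_if_i(\hat\rho)\le r'_N$.

Average the suboptimality over $\sigma$ and take the supremum over $f_1,\dots,f_M$. This shows that the worst-case expected suboptimality is at least $(r'_{8N}-r'_N)/(8N)$. Lemma 3.2(b) gives $r'_{8N}\ge2r'_N$, so this is at least $r'_N/(8N)$. □

## 4 Applications

### 4.1 Instances with unboundedly many boundaries

Suppose that instance $x$ is partitioned by $k(x)\ge1$ members of $\mathcal G$, where $\mathrm{VCdim}(\mathcal G^*)=d\ge1$ and $k(x)$ may be unbounded. Define

$$\ell(x)=\log_2(k(x)+1),\qquad p_j=\Pr\big[2^j\le\ell(x)<2^{j+1}\big],\qquad\Psi_N=\sum_{j\ge0}\min\Big\{p_j,\sqrt{\frac{d\,2^jp_j}N}\Big\}.$$

**Theorem 4.1.** *We have $\mathrm{Err}_N=O(R_N(\mathcal F^*)+\Psi_N)$. Conversely, for every $d$ and every law of $k(x)$, there are a class with constant pieces and a distribution such that $\mathrm{Err}_N\ge\Psi_N/6$ for all $N$.*

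*Proof. Upper bound.* Say that $x$ has *level* $j$ if $2^j\le\ell(x)<2^{j+1}$. Let $N_j$ be the number of sampled instances of level $j$. Split the sum defining $\Gamma_S$ by levels, and apply (9) and (10) to each level. This gives

$$N\Gamma_S\le C\sum_j\min\big\{N_j,\sqrt{d\,2^jN_j}\big\}.$$

Each term is concave in $N_j$, so $\Gamma_N\le C\Psi_N$. Also, $\Psi_N\ge\sum_jp_j/\sqrt N=N^{-1/2}$. Theorem 3.1 and (3) give the upper bound.

*Lower bound.* Let $\mathcal P=[0,1)^d$, and let $\mathcal G$ consist of the thresholds $\mathbb I_{\{\rho[c]\ge\theta\}}$. Then $\mathrm{VCdim}(\mathcal G^*)=d$. Let $J_j$ be the set of integers in $(2^{j-1},2^j]$. These sets are disjoint, and $|J_j|\ge2^{j-1}$. Let $\beta_{c,l}(\rho)\in\{\pm1\}$ encode the $l$th binary digit of $\rho[c]$.

To draw an instance, first draw $k$ from the given law, and let $j$ be its level. Then draw a uniform pair $(c,l)\in[d]\times J_j$ and a uniform sign $s$. The utility is $(1+s\beta_{c,l}(\rho))/2$. It is determined by $2^l-1\le k$ thresholds, and its mean is $1/2$.

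Let $W_{c,l}$ be the sum of the signs of the sampled instances with pair $(c,l)$. Any finite set of digits can be prescribed freely, so

$$\sup_\rho\Delta_S(\rho)=\frac1{2N}\sum_{c,l}|W_{c,l}|.$$

For a level with $p_j>0$ and $l\in J_j$, put $q=Np_j/(d|J_j|)$. Then $\mathbb EW_{c,l}^2=q$ and $\mathbb EW_{c,l}^4\le q+3q^2$. By Hölder's inequality,

$$\mathbb E|W_{c,l}|\ge\frac{q^{3/2}}{(q+3q^2)^{1/2}}\ge\frac12\min\{q,\sqrt q\}.$$

Summing over all pairs gives $\mathrm{Err}_N\ge\Psi_N/(4\sqrt2)$. □

By dominated convergence, $\Psi_N\to0$ for every law of $k$. By monotone convergence,

$$\sqrt{N/d}\;\Psi_N\ \uparrow\ \Lambda:=\sum_j\sqrt{2^jp_j}.$$

So for constant pieces, a law of $k$ guarantees the rate $N^{-1/2}$ exactly when $\Lambda<\infty$. This condition is analogous to the Borisov–Durst condition for discrete distributions [Dudley, 1999].

The Cauchy–Schwarz inequality, with weights $(j+1)^2$, gives $\Lambda^2\le2\,\mathbb E[\ell\log_2^2(2\ell)]$. Some factor beyond $\mathbb E\ell$ is needed, since $p_j\propto2^{-j}(j+1)^{-2}$ has $\mathbb E\ell<\infty$ and $\Lambda=\infty$. Inserting $\Gamma_N\le C\Lambda\sqrt{d/N}$ into Theorem 1.1 gives the following bound.

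**Corollary 4.2.** *Let $a=\mathrm{Pdim}(\mathcal F^*)$. To make the generalization error at most $\epsilon$ with probability $1-\delta$, it suffices to use*

$$O\left(\frac{a+d\,\mathbb E\big[\ell\log^2(2\ell)\big]+\ln(1/\delta)}{\epsilon^2}\right)$$

*training instances.*

As an example, consider the power-mean linkage algorithms for clustering. On an instance with $n$ points, their utility is piecewise constant with at most $n^23^{2n}$ thresholds [Balcan et al., 2017]. So $\ell=O(n)$, and $O\big((\mathbb E[n\log^2(2n)]+\ln(1/\delta))/\epsilon^2\big)$ samples suffice. This is finite whenever the instance size has a finite moment of order greater than one. With the same count of thresholds, (1) requires bounded $n$, and bounds through $\log\mathbb Ek$ require an exponential moment.

### 4.2 Lipschitz pieces

Let $\mathcal P$ be a subset of the Euclidean unit ball of $\mathbb R^p$. For every $t>0$, it can be covered by at most $(1+2/t)^p$ balls of radius $t$ centered in $\mathcal P$. Let $\mathcal F$ be the class of all $\lambda$-Lipschitz functions from $\mathcal P$ to $[0,1]$, for some $\lambda>0$. If $\mathcal P$ is infinite, then so is $\mathrm{Pdim}(\mathcal F^*)$.

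**Corollary 4.3.** *If $\mathcal U$ is $(\mathcal F,\mathcal G,k)$-decomposable, then under every distribution,*

$$\mathrm{Err}_N=O\left(\sqrt{\frac{p\ln(2+\lambda)+V_k(\mathcal G)}N}\right).$$

*Proof.* For any $f_1,\dots,f_N\in\mathcal F$, the set of vectors $(f_i(\rho))_{i\le N}$ has an $\epsilon$-cover in the maximum norm of size at most $(1+2\lambda/\epsilon)^p$. Dudley's entropy integral gives $R_N(\mathcal F^*)=O(\sqrt{p\ln(2+\lambda)/N})$. Apply Theorem 3.8. □

### 4.3 Smoothed boundaries and the connection to dispersion

Keep $\mathcal P$ as in Section 4.2, but let the piece class and the partitions be arbitrary. Assume that for some $\kappa\ge1$, all $\rho\in\mathcal P$, and all $t>0$,

$$\Pr_x\big[\pi_x\text{ is not constant on }\{\rho'\in\mathcal P:\|\rho'-\rho\|_2\le t\}\big]\le\kappa t.\tag{11}$$

This is a distributional form of the dispersion condition of Balcan et al. [2018], who used it with Lipschitz pieces.

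**Corollary 4.4.** *Under (11), $\mathrm{Err}_N=O\big(R_N(\mathcal F^*)+\sqrt{p\ln(2\kappa)/N}\big)$.*

*Proof.* Consider the randomly colored class from Theorem 3.5, whose expected generalization error is at least $\Gamma_N/2$. Cover $\mathcal P$ by balls of radius $\epsilon^2/\kappa$. Within one ball, the smallest and largest utilities differ with probability at most $\epsilon^2$. So the class is covered by $n(\epsilon)\le(1+2\kappa/\epsilon^2)^p$ brackets of $L_2$-width at most $\epsilon$.

The bracketing inequality [van der Vaart and Wellner, 1996, Theorem 2.14.2] bounds the expected error of a $[0,1]$-valued class by

$$\frac C{\sqrt N}\int_0^1\sqrt{1+\ln n(\epsilon)}\,d\epsilon.$$

Hence $\Gamma_N=O(\sqrt{p\ln(2\kappa)/N})$. Apply Theorem 3.1 and (3). □

Dispersion and piecewise decomposability are thus two ways of bounding the same quantity $\Gamma_N$. Either can be combined with any bound on the pieces.

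## 5 Conclusion

We showed that the generalization error allowed by a piecewise structure is, up to a universal constant, the complexity of the pieces plus the complexity of the partitions, together with the unavoidable $N^{-1/2}$. The same separation holds in the worst case over distributions, and for the fat-shattering dimension at every scale below $1/2$.

The results have three limits. First, they are optimal given the piece class and the partitions, so a particular utility function may still generalize faster. Second, the distribution-specific lower bound concerns uniform convergence, while the lower bound for arbitrary tuning procedures is a worst case over distributions. Third, the constant in Theorem 3.1 comes from Theorem 2.3 and is not explicit. An elementary proof with a small constant, like that of Theorem 3.7, would make the bound useful numerically.
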